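# A Duality Approach for Instance-Optimal Covering of Unknown Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning methods need a prescribed number of samples from each state-action pair, while an online agent has only one trajectory. We determine how long that trajectory must be, up to a factor $1+\epsilon$ in the leading term and logarithmic factors in the burn-in. Let $T^*$ be the least expected time in which an agent that *knows* the transition law can collect the samples. We propose a primal-dual algorithm that, in any *unknown* communicating Markov Decision Process (MDP) with $S$ states, $A$ actions and diameter $D$, collects them with high probability in

$$T\le(1+\epsilon)\,T^*+\tilde{\mathcal O}\left(DSA/\epsilon^{3}\right)$$

time steps, where $\tilde{\mathcal O}$ hides polylogarithmic factors. It needs neither resets nor a mixing assumption, and an additive term of order $DSA$ is unavoidable. The previous bound for collecting $B$ samples was $\tilde{\mathcal O}(BD+D^{3/2}S^2A)$. In particular, all state-action pairs of an unknown MDP can be covered in $\tilde{\mathcal O}(DSA)$ steps. The analysis rests on a compression argument, which bounds the total amount by which a planner can overfit data that it later discards.

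**Keywords:** cover time, Markov decision process, generative model, primal-dual method, exploration, entropy compression

## 1. Introduction

Reinforcement learning (RL) is best understood when a generative model returns a transition from any requested state-action pair. An agent on a single trajectory has to travel to a state before sampling there, and has to learn how to travel. We study the cost of this difference. Given a list of sampling demands in an unknown tabular MDP, we want to meet them about as fast as an agent that knows the MDP.

This problem underlies the method of Gong and Wang (2020). They move the generative-model algorithm of Wang (2017) online by waiting, before each update, until every state has been visited. They bound the expected wait by $\tilde{\mathcal O}(\sqrt\tau\,t^*_{mix}S)$. Here $t^*_{mix}$ is the worst mixing time of a policy, and $\tau$ measures how far stationary distributions can be from uniform. The parameter $\tau$ can be exponentially large, or infinite, even when every state is easy to reach on purpose.

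Deliberate sample collection has been studied under ergodicity assumptions (Tarbouriech and Lazaric, 2019; Gu et al., 2026), and is related to RL with concave objectives (Cheung, 2019). The closest result is that of Tarbouriech et al. (2021), who collect $B$ prescribed samples in a communicating MDP in $\tilde{\mathcal O}(BD+D^{3/2}S^2A)$ steps. Its first term can exceed the optimum by a factor of order $D$. Al-Marjani et al. (2023) compete with an instance-dependent linear program in episodic MDPs, with an additive term at least quadratic in $S$.

The extra factor $S$ comes from estimating each transition distribution in full. Zhang et al. (2024) avoid it for a fixed reward in time-inhomogeneous episodic MDPs, whose layers supply independence. Without layers the difficulty returns. For example, the average-reward regret bound of Zamir et al. (2026) carries the support size of the transitions in its lower-order term.

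We approach the problem through the min-max form of the covering linear program. Prices on the demands are updated multiplicatively. A value function is computed from too few samples to estimate the transition law. It is then either followed greedily, or used as a certificate that no agent can be much faster. The contributions are as follows.

- We obtain an instance-optimal leading term together with a minimax-optimal burn-in $\tilde{\mathcal O}(DSA)$. To our knowledge this burn-in is new even for visiting every pair once. The result also covers demands on states and on nonnegative linear functions of the visit counts.
- We bound the overfitting of all discarded data jointly, by exposing the data in the reverse order of discarding. This replaces the independence between layers.
- We verify dual certificates on samples from *rehearsals*, after which the agent walks back to its starting point. These samples cannot affect the prices until they cause a test to fail.

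## 2. Preliminaries

### 2.1. The Covering Problem

The MDP has $S\ge2$ states and $A$ actions. We write $j$ for a state-action pair, $s_j$ for its state, and $P_j$ for its unknown next-state distribution. Let $\mathrm{dist}(s,z)$ be the least expected time to reach $z$ from $s$. We assume only that the MDP is communicating, that is, $D=\max_{s,z}\mathrm{dist}(s,z)<\infty$.

The agent is given $q$ *demands*. Demand $i$ has a target $b_i>0$ and coefficients $F_{ij}\in[0,1]$, normalized by $\max_jF_{ij}=1$. If $j_t$ is the pair played at time $t$, the demands are met at time $T$ when

$$\sum_{t\le T}F_{ij_t}\ge b_i\qquad\text{for all }i.$$

When $F$ is the identity matrix, these are the sample requests of a generative-model algorithm. When the rows of $F$ are indicators of states and $b=\mathbf 1$, they describe a batch of Gong and Wang (2020). Put $n=SA+q$ and $B=\sum_i\lceil b_i\rceil$. Let $T^*$ be the infimum of the expected completion time over all history-dependent agents that know $P$. Clearly $T^*\le B(D+1)$.

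### 2.2. Min-Max Formulation of the Covering Problem

A vector $\mu\ge0$ indexed by pairs is a *flow* if $\sum_j\mu_j(P_jh-h(s_j))=0$ for all $h\in\mathbb R^S$. Flows are the multiples of stationary state-action distributions. Our benchmark is

$$T_{LP}=\min\Big\{\sum_j\mu_j:\ \mu\text{ is a flow},\ F\mu\ge b\Big\}.\tag{1}$$

It satisfies $T_{LP}\le T^*+D$ (see Theorem 2). With prices $p\ge0$ on the demands, (1) becomes

$$\min_{\mu\ge0}\ \max_{p\ge0,\ h}\quad p^\top b+\sum_j\mu_j\big(1-(F^\top p)_j+P_jh-h(s_j)\big).\tag{2}$$

Thus a step costs one unit and earns $(F^\top p)_j$. If all the Bellman residuals in (2) are nonnegative, then $T_{LP}\ge p^\top b$. If every state has an action with a nonpositive residual, then playing these actions earns about one unit per step.

## 3. An Online Primal-Dual Algorithm

The algorithm keeps a guess $\theta$ of $T_{LP}$ and sets prices with $p^\top b\approx\theta$. It earns at unit rate when it can, and raises $\theta$ when it can certify that the guess is too small.

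Two difficulties arise. (1) With about $D$ samples per pair, the transition law cannot be estimated, and $h$ depends on the samples used to evaluate it. (2) The prices also depend on these samples. For example, an action leading to a random region looks useless once the regions it has led to are exhausted, although it may be the best route to the others.

Throughout, $\epsilon\le1/200$ is the reciprocal of an integer, $\iota$ is an integer logarithmic factor fixed in Theorem 1, and $K=\iota/\epsilon^2$.

**Computing the value function.** The planner receives a cap $H\in\{1,2,4,\dots\}$, costs $c_j\in[-3H,1]$ and a threshold $L\ge1$. It also receives, for each pair, a list $Y_j$ of observed next states, called its *row*. For $h\in\{0,\epsilon,2\epsilon,\dots,H\}^S$ define

$$u_j(y)=\frac\epsilon H\big(c_j+h(y)-h(s_j)\big),\qquad\psi_k(u)=u-ku^2.$$

The pair $j$ is *plausible* for $h$ if

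$$\sum_{y\in Y_j}\psi_3(u_j(y))\le L.\tag{3}$$

This tests whether its residual could be nonpositive, in the manner of Catoni (2012). We call $h$ *admissible at $s$* if $h(s)=H$ or some pair at $s$ is plausible. The routine $\mathrm{Plan}(c,H,L,Y)$ returns the coordinatewise least $h$ that is admissible at every state. It exists by Lemma 6, and it is computed like the progress measures of Brim et al. (2011).

**Navigating with rows of random lifetime.** Algorithm 1 walks to a given state. Whenever it plays a pair, it discards that pair's row with probability inversely proportional to the row's length. The harm done by an overfitted row is then comparable to its overfitting at the moment of discarding, which is the quantity we can control.

> **Algorithm 1: Navigate$(z)$**
>
> The routine keeps its own cap $H$, rows $Y_j$ and buffers between calls. Initially $H=1$ and all lists are empty.
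>
> **While** the current state is not $z$:
> 1. Set $c_j=-H$ if $s_j=z$ and $c_j=1$ otherwise. Compute $h=\mathrm{Plan}(c,H,\iota,Y)$.
> 2. If $\max h=H$, double $H$ and go to 1.
> 3. Play a plausible pair $j$ at the current state, and append the next state to the buffer of $j$.
> 4. With probability $1/(16\max\{|Y_j|,1\})$, *discard* $Y_j$, make the buffer the new row, and start an empty buffer.

**Updating the prices.** We use multiplicative prices as in Garg and Könemann (2007). Demand $i$ is served in $K$ *stages*. A stage ends when the progress made during it reaches $b_i/K$. If $k_i$ stages are complete, set

$$\phi_i=(1-\epsilon)^{k_i}\mathbb 1\{k_i<K\},\qquad\Phi=\sum_i\phi_i,\qquad p_i=\frac{\theta\,\phi_i}{(b_i+K)\,\Phi},$$

$$w_j=\min\{(F^\top p)_j,\,3H\},\qquad c_j=1-w_j.\tag{4}$$

Each pair has a *training list*. Its row is the longest initial part of that list whose length is a *checkpoint*. The checkpoints are $r_0=0$ and $r_{l+1}=r_l+\max\{1,\lfloor r_l/K\rfloor\}$. A *segment* follows a fixed policy until a stage ends or some training list reaches its next checkpoint.

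**Verifying on rehearsals.** Before a segment, with probability $\epsilon$, the agent rehearses it. It follows the same policy and the same stopping rule, using temporary copies of all counters. It stores the observed next states in separate *holdout lists* and then navigates back. Progress made during a rehearsal or the walk back is not counted.

Suppose $m=|Y_j|>L$. Let $a_k$ be the average of $\psi_k(u_j(y))$ over $Y_j$. Let $a'_k$ be its average over the first $\lceil\epsilon m/5\rceil$ holdout samples of $j$. The pair *passes* if

$$a'_5-\frac L{2m}\ \le\ a_3\ \le\ a'_1+\frac L{2m}.\tag{5}$$

As with the reusable holdout of Dwork et al. (2015), the holdout has no influence on the run while the test is passed.

> **Algorithm 2: Online Primal-Dual Covering**
>
> **Input:** $F$, $b$, $\epsilon$, $\iota$. Set $L=16K\iota^2$ and $H=\theta=1$. All lists are empty.
>
> **While** some $k_i<K$:
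> 1. Compute $c$ from (4) and $h=\mathrm{Plan}(c,H,L,Y)$.
> 2. Apply (5) to every pair with $|Y_j|>L$, and stop with failure if a holdout list is too short. If some pair does not pass, take the first such pair in a fixed order, *discard* both of its lists, and go to 1.
> 3. If $\min h>0$, multiply $\theta$ by $1+\epsilon$ and go to 1.
> 4. If $\max h=H$, double $H$ and go to 1.
> 5. Let $\pi$ choose the first plausible action at each state, and let $x$ be the current state. With probability $\epsilon$, rehearse $\pi$ and then call Navigate$(x)$.
> 6. Run a segment with $\pi$, appending the observed next states to the training lists.

## 4. Covering Time Analysis

### 4.1. Main Result

Below, $C$ and $C_0$ denote universal constants.

**Theorem 1** *Let $\delta\in(0,1)$ and $\iota\ge C_0\log(SABD/(\epsilon\delta))$. In every communicating MDP, with probability at least $1-\delta$, Algorithm 2 meets the demands within*

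$$(1+C\epsilon)\,T_{LP}+C\,D\,(SA+q)\,\frac{\iota^4}{\epsilon^3}\tag{6}$$

*time steps, counting segments, rehearsals and navigation.*

The only prior knowledge required is an upper bound on $\log D$. The computation is polynomial in $S,A,B,D,1/\epsilon$ and $\iota$. Both terms of (6) are necessary.

**Theorem 2** *(a) In every communicating MDP, $T^*\ge T_{LP}-D$. An agent that meets the demands within $T$ steps with probability at least $1-\delta$ has $T\ge(1-\delta)T_{LP}-D$, even if it knows $P$.*

*(b) Let $S,A\ge3$, let $D_0\ge\log_2S$ be an integer, and demand one sample of every pair. For every agent there is an MDP with $D_0\le D\le2D_0$ and $T_{LP}\le SA+D$ in which, with probability at least $1/2$, the demands are not met within $DSA/24$ steps.*

Define $U=1/\max_\mu\min_j\mu_j$, where the maximum is over stationary state-action distributions. Demanding $k$ samples of every pair gives $T_{LP}=kU$. Moreover $SA\le U\le SA(D+1)+D$.

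**Corollary 3** *Any generative-model algorithm that uses at most $k$ samples per pair can be run on a single trajectory of length $(1+C\epsilon)kU+\tilde{\mathcal O}(DSA/\epsilon^3)$. Its failure probability increases by at most $\delta$. In particular, every pair can be visited in $\tilde{\mathcal O}(DSA)$ steps.*

Indeed, the successive transitions out of each pair can be read from independent i.i.d. sequences. When Algorithm 2 succeeds, it has read the first $k$ terms of each.

Compared with Tarbouriech et al. (2021), the burn-in is smaller by a factor $S\sqrt D$. The leading term can be smaller by a factor of order $D$. For example, when the actions traverse the edges of a strongly connected Eulerian digraph, $U=SA$ whatever the diameter. We do not claim that the powers of $\iota$ and $1/\epsilon$ in (6) are optimal.

### 4.2. Sketch of the Proof

**Isolating one row.** The rows at a state $s$ influence $h$ only through the number $h(s)$. Once this number is fixed, $h$ is independent of those rows. This is a version of the absorbing-state argument of Agarwal et al. (2020).

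**Bounding the total overfitting.** Online, the prices and row lengths are also random. We record them in a *ledger* of $\tilde{\mathcal O}(n/\epsilon^2)$ symbols, much like the profiles of Zhang et al. (2024). A union bound over ledgers is affordable only if it is shared by all rows. A discarded row never enters a later plan, so the overfitting of successive discarded rows can be integrated out one row at a time. The total is at most $\iota$ per symbol (Lemma 7).

**Relating elapsed time and income.** Along the trajectory, the Bellman residuals telescope to elapsed time minus income. Replacing $h$ by a slightly concave function of $h$ absorbs the quadratic terms in (3) at the cost of a factor $1+C\epsilon$ (Lemma 8). With Lemma 7, this bounds the navigation time (Appendix C).

**Certifying the guess.** Each failed test uses up at least $L/4$ of the overfitting budget, so at most $n$ tests lead to a discard. When all tests pass, weak duality justifies each increase of $\theta$ or $H$. The total income is at most about $\theta$, which gives (6) (Appendix D).

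## 5. Summary

We showed that not knowing a communicating MDP costs only a factor $1+\epsilon$ and a burn-in of $\tilde{\mathcal O}(DSA/\epsilon^3)$ steps when collecting prescribed samples. The proof combines multiplicative prices, dual certificates verified on rehearsals, and a compression bound for discarded data. The optimal dependence of the burn-in on $\epsilon$ remains open.

## Appendix A. Notations

Put $N=\lfloor e^{\iota/10}\rfloor$. For $C_0$ large, $N$ exceeds each of the finitely many fixed polynomials in $S,A,B,D,1/\epsilon,\iota$ that occur below, and in particular the bound (6). We call an event *likely* if its complement has probability at most $Ce^{-\iota/2}$. We use a bounded number of likely events, so they hold together with probability at least $1-\delta$.

A pair is in *life* $\ell\ge0$ when it has undergone $\ell$ discards. We generate transitions from independent *stacks*, which are infinite i.i.d. sequences with law $P_j$, always reading the next unread entry.

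- In Algorithm 1, stack $(j,\ell)$ fills the buffer during life $\ell-1$.
- In Algorithm 2, stack $(j,\ell)$ fills the training list during life $\ell$. A separate holdout stack $(j,\ell)$ fills the holdout list.

The two algorithms use different stacks. In both, the row of $j$ in life $\ell$ is an initial part of stack $(j,\ell)$.

Given $c,H,h$ and $j$, write $\bar\psi_k=\mathbf E_{y\sim P_j}\psi_k(u_j(y))$. Thus

$$\bar\psi_0=\frac\epsilon H\big(c_j+P_jh-h(s_j)\big),$$

and $\bar\psi_k$ is nonincreasing in $k$. We always have $|u_j(y)|\le4\epsilon\le1/50$. On this range $\psi_3$ is increasing, with slope at most 2. The *overfitting* of a row of length $m$ is

$$\chi_j=\max\{0,\ m(a_3-\bar\psi_2),\ m(\bar\psi_4-a_3)\},$$

with $\chi_j=0$ for an empty row.

We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^x$ with probability at most $e^{-x}$.

**Lemma 4** *Fix $c,H,h,j$ and $1\le k\le7$. For $y\sim P_j$,*

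$$\mathbf Ee^{\psi_k(u_j(y))}\le e^{\bar\psi_{k-1}},\qquad\mathbf Ee^{-\psi_k(u_j(y))}\le e^{-\bar\psi_{k+1}}.$$

*Consequently, a row consisting of a fixed number of i.i.d. samples has $\mathbf Ee^{\chi_j}\le3$.*

**Proof** We have $|\psi_k(u)|\le1.14|u|$, and $e^x\le1+x+0.6x^2$ for $|x|\le0.1$. Hence $e^{\pm\psi_k(u)}\le1\pm\psi_k(u)+u^2$. Now use $\psi_k+u^2=\psi_{k-1}$ and $\psi_k-u^2=\psi_{k+1}$. For the last claim, bound the exponential of the maximum by the sum of three exponentials. ■

**Lemma 5** *Let $Z_t\in[0,z]$ be adapted, with conditional means $\bar Z_t$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy*

$$\sum Z_t\le2\sum\bar Z_t+z\iota,\qquad\sum\bar Z_t\le2\sum Z_t+2z\iota.$$

**Proof** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(Z_t-2\bar Z_t)/z)$ and $\exp(\sum(\bar Z_t/2-Z_t)/z)$ are supermartingales. Apply Ville's inequality to each. ■

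## Appendix B. Overfitting of the Planner

**Lemma 6** *Fix the planner's input.*

*(a) There is a least $h$ that is admissible at all states. It can be found with at most $SH/\epsilon$ coordinate updates.*

*(b) For each state $s$ and grid value $v$, there is a least vector $h^{s,v}$ that equals $v$ at $s$ and is admissible at all other states. It does not depend on the rows at $s$, and $h=h^{s,h(s)}$.*

*(c) If $h(s)>0$, then every pair $j$ at $s$ has $m=|Y_j|>L$ and $a_3>L/m-2\epsilon^2/H$.*

**Proof** Monotonicity of $\psi_3$ gives the following fact:

$$\text{if }g'\le g,\ \ g'(s)=g(s),\ \text{ and }g\text{ is admissible at }s,\text{ then so is }g'.\tag{7}$$

Hence admissibility at a given state is preserved under coordinatewise minima.

(a) The constant vector $H$ is admissible, so a least $h$ exists. To find it, start from zero and repeatedly add $\epsilon$ at a state where admissibility fails. By (7), the iterates never exceed $h$.

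(b) The vector equal to $v$ at $s$ and to $H$ elsewhere qualifies, so $h^{s,v}$ exists. Its definition does not involve the rows at $s$. For $v=h(s)$ we have $h^{s,v}\le h$. By (7), $h^{s,v}$ is then admissible at $s$ as well, so $h\le h^{s,v}$.

(c) Lower $h(s)$ by $\epsilon$. By (7), the new vector is admissible at every other state. By minimality it is not admissible at $s$, so every pair at $s$ violates (3). This forces $m>L$, because $\psi_3\le1$. Restoring $h(s)$ changes each summand by at most $2\epsilon^2/H$. ■

A *ledger scheme* is a set of finite words, called *ledgers*, over an alphabet of at most $N^5$ symbols. Some symbols are *discard symbols*, which name a pair $j$ and a value $v$. At each discard symbol of a ledger, a deterministic rule specifies $c,H,L$ and a row length for every pair, with $v$ in the grid for $H$.

At that position, the row of a pair $j'$ is the initial part, of the specified length, of stack $(j',\ell')$. Here $\ell'$ counts the earlier discard symbols naming $j'$. The symbol is charged the overfitting $\chi_j$, evaluated at $h^{s_j,v}$. If a ledger records an actual run, with $v=h(s_j)$, then by Lemma 6(b) this charge is the actual overfitting of the row being discarded.

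The next lemma counts execution logs, in the spirit of Moser and Tardos (2010).

**Lemma 7** *For any ledger scheme, it is likely that, for all $R$, every ledger of length $R$ has total charge at most $\iota R$.*

**Proof** Fix a ledger. Let $\chi^{(1)},\dots,\chi^{(r)}$ be its charges in order, and let $W_1,\dots,W_r$ be the stacks of the discarded rows. These stacks are distinct.

The vector used in $\chi^{(l)}$ does not depend on $W_l$, by Lemma 6(b). It does not depend on $W_1,\dots,W_{l-1}$ either, since those lives have ended. Thus $W_1$ enters only $\chi^{(1)}$, and it enters as an i.i.d. sample that is independent of the vector being evaluated. Conditioning on all other stacks and applying Lemma 4 gives

$$\mathbf E\exp\sum_{l\ge1}\chi^{(l)}\le3\,\mathbf E\exp\sum_{l\ge2}\chi^{(l)}.$$

Repeating this with $W_2,W_3,\dots$ bounds the left side by $3^R$. So the charge exceeds $\iota R$ with probability at most $(3e^{-\iota})^R$. There are at most $e^{\iota R/2}$ ledgers of length $R$, and $\sum_{R\ge1}(3e^{-\iota/2})^R\le6e^{-\iota/2}$. ■

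**Lemma 8** *Consider a sequence of steps. Before each step, a cap $H\le3D$, a grid vector $h$, a pair $j$ and its cost $c_j=1-w$ with $w\in[0,3H]$ are determined. The next state is then drawn from $P_j$. Let $\xi=\max\{\bar\psi_6,0\}$. Split the steps into blocks, each a connected piece of trajectory on which $(h,H)$ is constant. It is likely that, for all $T$,*

$$(1-42\epsilon)T\le(1+42\epsilon)\sum_{t\le T}w_t+\sum_{\text{blocks begun}}h(\text{first state})+\frac{3D}\epsilon\Big(\iota+\sum_{t\le T}\xi_t\Big).\tag{8}$$

**Proof** Consider a step from $s$ to $y$. Put

$$\lambda=\epsilon/H,\qquad\Delta=h(y)-h(s),\qquad u=\lambda(c_j+\Delta),\qquad f(v)=v-14\lambda v^2.$$

Then $0\le f(v)\le v$ on $[0,H]$, and $\sigma=f'(h(s))\in[1-28\epsilon,1]$. Since $u^2\le2\lambda^2c_j^2+2\lambda^2\Delta^2$,

$$\lambda\big[\sigma c_j+f(h(y))-f(h(s))\big]=\sigma u-14\lambda^2\Delta^2\le\sigma\psi_7(u)+14\lambda^2c_j^2.$$

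Also $\sigma c_j\ge1-28\epsilon-w$ and $\lambda c_j^2\le\epsilon+3\epsilon w$. Therefore

$$1-42\epsilon\le(1+42\epsilon)w+f(h(s))-f(h(y))+\frac{3D}\epsilon\,\alpha\,\psi_7(u),$$

where $\alpha=\sigma H/(3D)\in[0,1]$ is determined before the step. The $f$ terms telescope within each block. By Jensen's inequality and Lemma 4, the conditional mean of $e^{\alpha\psi_7(u)}$ is at most $e^{\xi}$. Ville's inequality then gives $\sum\alpha_t\psi_7(u_t)\le\iota+\sum\xi_t$ for all $T$, with probability at least $1-e^{-\iota}$. ■

We apply Lemma 8 to runs stopped when $H$ first exceeds $3D$, and we show that this does not happen.

## Appendix C. Analysis of Navigation

**Theorem 9** *Fix a sequence of calls to Algorithm 1, where the $l$-th call starts at $x_l$ and has goal $z_l$. It is likely that, whenever the calls have used $T\le N$ steps in total,*

$$T\le(1+C\epsilon)\sum_{\text{calls begun}}\mathrm{dist}(x_l,z_l)+C\,DSA\,\iota^3/\epsilon.$$

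**Proof** *Step 1: optimism.* Fix $z$ and $H\le3D$, and write $d=\mathrm{dist}(\cdot,z)$. Let

$$g=\min\{H,\ \epsilon\lceil(1+\epsilon)d/\epsilon\rceil\}.$$

This vector is admissible at $z$, since the cost there is $-H$. Suppose $s\ne z$ and $g(s)<H$. Choose a pair $j$ at $s$ with $d(s)=1+P_jd$. Then

$$P_jg\le(1+\epsilon)(d(s)-1)+\epsilon\le g(s)-1.$$

So $\bar\psi_2\le\bar\psi_0\le0$ at $g$. By Lemma 4 and Ville's inequality, all initial parts of a given stack of $j$ satisfy (3) at $g$, except with probability $e^{-\iota}$.

Take a union bound over $s$, $z$, $H$ and the first $N$ lives. It is likely that $g$ is always admissible, and hence that

$$h\le g\le(1+2\epsilon)d.$$

The cap is then doubled only when $H\le(1+2\epsilon)D$. By induction, $H\le3D$ throughout.

*Step 2: few discards.* Attach the discard coins to the successive plays of each pair. The row lengths $m_0=0,m_1,m_2,\dots$ of a pair then form a Markov chain. Given $m_\ell$, the variable $m_{\ell+1}$ is geometric with parameter $1/(16\bar m_\ell)$, where $\bar m=\max\{m,1\}$. It dominates an exponential variable of rate $1/(15\bar m_\ell)$, so

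$$\mathbf E\big[m_{\ell+1}^{-1/2}\mid m_\ell\big]\le\sqrt{\pi/(15\bar m_\ell)}\le\tfrac12\,\bar m_\ell^{-1/2}.$$

Thus $\mathbf P(m_\iota\le N)\le\sqrt N\,2^{-\iota}$. It is therefore likely that every pair has fewer than $\iota$ discards during the first $N$ steps.

*Step 3: overfitting.* Record each discard by the symbol $(j,h(s_j),z,H,m')$, where $m'$ is the length of the new row. This defines a ledger scheme.

At any step $t$, append a symbol that discards the row about to be used. The resulting ledger has length at most $SA\iota$. Put $X=SA\iota^2$. By Lemma 7, the overfitting $\chi_t$ of the row in use is at most $X$. The total overfitting at the actual discards is also at most $X$.

The pair played is plausible, so $\xi_t\le(\iota+\chi_t)/\bar m_t$, where $m_t$ is its row length. Define

$$Z_t=(\iota+\min\{\chi_t,X\})\,\mathbb 1\{\text{a discard follows step }t\}.$$

On the events above, $\xi_t\le16\bar Z_t$ and $\sum Z_t\le2X$. Lemma 5 with $z=2X$ gives $\sum\xi_t\le C\,SA\,\iota^3$.

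*Step 4: conclusion.* Apply Lemma 8 with $w=0$. Begin a block at each call and after each discard. The first block of call $l$ contributes at most $(1+2\epsilon)\mathrm{dist}(x_l,z_l)$. The remaining blocks contribute at most $3D\cdot SA\iota$ in total. Substituting into (8) proves the theorem. ■

## Appendix D. Analysis of the Covering Time

We first study the *ideal run* of Algorithm 2. It performs no rehearsals, and its tests read the required entries directly from the holdout stacks. Lemmas 10–13 concern any part of this run with at most $N$ steps and at most $N$ calls to the planner. Each lemma is stated on the likely events introduced before it.

**Lemma 10** *It is likely that the following holds at every test of a pair with row length $m>L$. If the pair passes, then*

$$\bar\psi_6-\frac{3L}{4m}\le a_3\le\bar\psi_0+\frac{3L}{4m}.\tag{9}$$

*If it does not pass, then $\chi_j>L/4$.*

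**Proof** Fix a life $(j,\ell)$, and modify the ideal run by skipping all tests of this life. The modified run is independent of holdout stack $(j,\ell)$. It agrees with the ideal run up to and including the planner call after which this life is discarded.

Fix a planner call in the modified run, and condition on its input and output. Suppose $j$ is in life $\ell$ and $m>L$. Put $t=L/(4m)$. Since $\lceil\epsilon m/5\rceil t\ge\epsilon L/20\ge\iota$, Lemma 4 and Markov's inequality give

$$\bar\psi_{k+1}-t\le a'_k\le\bar\psi_{k-1}+t\qquad(k=1,5),\tag{10}$$

except with probability $4e^{-\iota}$. A union bound over pairs, lives and calls shows that (10) likely holds at every test of the ideal run.

Now (5) and (10) imply (9). If (5) fails, then either $a_3>a'_1+2t\ge\bar\psi_2+t$ or $a_3<a'_5-2t\le\bar\psi_4-t$. In both cases $\chi_j>mt=L/4$. ■

**Lemma 11** *Throughout the run, $H\le3D$ and*

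$$\theta\le\theta_{\max}:=(1+\epsilon)\big((1+2\epsilon)T_{LP}+9DKq\big).$$

**Proof** Suppose all tests have passed. By Lemma 6(c) and (9), every pair with $h(s_j)>0$ has $\bar\psi_0\ge-2\epsilon^2/H$. That is,

$$0\le w_j\le1+2\epsilon+P_jh-h(s_j).\tag{11}$$

Suppose the cap is about to be doubled. Then $h(z)=0$ for some $z$. Write $d=\mathrm{dist}(\cdot,z)$, and let $s$ maximize $e=h-(1+3\epsilon)d$. If $e(s)>0$, then $h(s)>0$ and $s\ne z$. Applying (11) to a pair at $s$ with $d(s)=1+P_jd$ gives $e(s)\le P_je-\epsilon$, which contradicts maximality. Hence $H=\max h\le(1+3\epsilon)D$, and the new cap is at most $3D$.

Suppose $\theta$ is about to be raised. Then (11) holds for all pairs. It gives $w_j<3H$, so no truncation occurs in (4) and $w=F^\top p$. Sum (11) against an optimal flow $\mu$ of (1):

$$p^\top b\le p^\top F\mu=w^\top\mu\le(1+2\epsilon)T_{LP}.$$

Since $\max_jF_{ij}=1$, we also have $p_i\le3H\le9D$. Therefore

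$$\theta=\sum_ip_i(b_i+K)\le(1+2\epsilon)T_{LP}+9DKq$$

before the raise. ■

**Lemma 12** *It is likely that there are at most $n$ discards and at most $4nK\iota+1$ planner calls.*

**Proof** Record one symbol for each of the following events:

- a raise of $\theta$, or a doubling of $H$;
- a completed stage, together with its demand;
- a checkpoint reached, together with its pair;
- a discard, together with $j$ and $h(s_j)$.

These symbols determine $c$, $H$ and all row lengths, so they define a ledger scheme.

Let $G$ be the number of discards. There are at most $qK$ completed stages. By Lemma 11, there are at most $2K$ raises and doublings. Consecutive positive checkpoints have ratio at least $1+1/(2K)$, so each life reaches at most $K\iota$ checkpoints. The length of the ledger therefore satisfies

$$R\le qK+2K+G+(SA+G)K\iota\le2(n+G)K\iota.$$

Lemmas 7 and 10 give $GL/4\le\iota R$. Since $L=16K\iota^2$, this reads $4G\le2(n+G)$. Hence $G\le n$ and $R\le4nK\iota$. Finally, at least one symbol is recorded between consecutive planner calls. ■

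**Lemma 13** *The total income satisfies $\sum_tw_{j_t}\le(1+3\epsilon)\theta_{\max}$.*

**Proof** The progress during a stage of demand $i$ is at most $(b_i+K)/K$. Since $\Phi$ is nonincreasing, the income due to that stage is at most $\theta_{\max}\phi_i/(K\Phi^-)$. Here $\Phi^-$ is the value just before the stage is completed, or the current value if the stage is unfinished. Simultaneous completions are processed in any order.

A completion lowers $\Phi$ by at least $\epsilon\phi_i$. So $\epsilon\phi_i/\Phi^-\le\log(\Phi^-/\Phi^+)$ whenever the new value $\Phi^+$ is positive. Initially $\Phi=q$, and every positive value of $\Phi$ is at least $(1-\epsilon)^K$. The final completion, or else all unfinished stages together, contribute at most 1 to $\sum\phi_i/\Phi^-$. The total income is thus at most

$$\frac{\theta_{\max}}K\Big(\frac{\log q}\epsilon+\frac K\epsilon\log\frac1{1-\epsilon}+1\Big)\le(1+3\epsilon)\theta_{\max}.\qquad■$$

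**Proof of Theorem 1**

*Step 1: segments.* Every pair played in the ideal run is plausible. If its row length $m$ exceeds $L$, then (3) and (9) give $\xi\le2L/m$. Otherwise $\xi\le1$. In both cases $\xi\le2L/\max\{m,1\}$.

At the $l$-th play within a life, $l\le2\max\{m,1\}$. So each life contributes at most $4L(1+\log N)\le L\iota$ to $\sum\xi_t$. By Lemma 12 there are at most $2n$ lives.

Apply Lemma 8, with the segments as blocks and with the holdout stacks included in the initial $\sigma$-algebra. By Lemmas 11–13,

$$(1-42\epsilon)T\le(1+42\epsilon)(1+3\epsilon)\theta_{\max}+3D(4nK\iota+1)+\frac{3D}\epsilon(\iota+2nL\iota).$$

Therefore

$$T\le T_0:=(1+C\epsilon)T_{LP}+C\,Dn\,\iota^4/\epsilon^3.$$

Both $T_0$ and $4nK\iota+1$ are less than $N$. So neither cutoff is reached, and the ideal run completes all stages within $T_0$ steps.

*Step 2: the holdout lists are long enough.* Now include the rehearsals, but let the return to $x$ be instantaneous. Until some holdout list is too short, this run has the same plans, tests and segments as the ideal run. Call one execution of lines 5 and 6 a *round*. Given the history before a round, a rehearsal has the same law as the segment.

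Fix a life $(j,\ell)$ and a checkpoint $m$ with $L<m\le N$. Consider the rounds of this life that begin with fewer than $m$ training samples of $j$. Let $Z$ and $Z'$ count the plays of $j$ in the segment and in the rehearsal, with $Z'=0$ if there is no rehearsal. Set both to zero in all other rounds.

By the stopping rule, both counts are at most $m/K$. Also $\bar Z'=\epsilon\bar Z$ and $\iota m/K=\epsilon^2m$. When the row reaches length $m$, we have $\sum Z=m$. Lemma 5, applied to each sequence, then gives

$$\sum Z'\ \ge\ \frac\epsilon2\sum\bar Z-\epsilon^2m\ \ge\ \frac{\epsilon(1-\epsilon^2)m}4-\epsilon^2m\ \ge\ \frac{\epsilon m}5.$$

By a union bound over $j$, $\ell$ and $m$, it is likely that no holdout list is ever too short.

*Step 3: rehearsals.* Consider the rounds that begin after at most $T_0$ segment steps. By Steps 1 and 2, these are all the rounds. The checkpoint rule bounds the length of each segment and each rehearsal by $z=SA+T_0/K$.

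By Lemma 5, the conditional mean lengths of the segments sum to at most $2T_0+2z\iota$. A second application bounds the total length of the rehearsals by

$$2\epsilon(2T_0+2z\iota)+z\iota\le5\epsilon T_0+2SA\iota.$$

*Step 4: returns.* The actual run replaces each instantaneous return by a call to Algorithm 1. These calls use their own stacks and coins, so their starting states and goals are independent of their randomness. There are at most $4nK\iota+1$ calls. For this many calls the bound of Theorem 9 is less than $N$. Hence they all terminate, within $C\,Dn\,\iota^3/\epsilon^2$ steps in total.

Adding the three contributions gives (6). The $K$ completed stages of demand $i$ supply progress at least $b_i$. ■

## Appendix E. Lower Bounds

**Proof of Theorem 2**

(a) Run an agent until a stopping time of finite mean. Then return to the initial state, which takes at most $D$ further steps in expectation. Gong and Wang (2020) close a cover time in the same way in order to apply Aldous's lemma.

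Let $\mu_j$ be the expected number of plays of $j$ on this closed walk. Every state is entered as often as it is left, so $\mu$ is a flow. If we stop at completion, then $F\mu\ge b$, which gives $T_{LP}\le T^*+D$. If we stop at time $T$, then $F\mu\ge(1-\delta)b$, which gives $(1-\delta)T_{LP}\le T+D$.

(b) We adapt the hidden-action construction of Jaksch et al. (2010). Let $m=S-1$, and take the states $\mathbb Z_m\cup\{z\}$. At $x\in\mathbb Z_m$, two actions lead to $2x$ and $2x+1$, and the other $A-2$ actions are self-loops. The two moving actions form a digraph with all in-degrees and out-degrees equal to 2, and with diameter at most $\lceil\log_2m\rceil$.

Choose one self-loop $j^*$, and change it so that it leads to $z$ with probability $1/D_0$. At $z$, one action returns to $s_{j^*}$ and the others are self-loops. Then $D_0\le D\le2D_0$. The vector with $\mu_{j^*}=D_0$ and all other entries equal to 1 is a flow, so $T_{LP}\le SA+D$.

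Let $T=\lfloor D_0SA/12\rfloor$. Let $n_j$ be the expected number of plays of $j$ in $T$ steps when no self-loop is changed. Couple this run with the run in the changed MDP until $z$ is first reached. The probability of reaching $z$ within $T$ steps is then at most $n_{j^*}/D_0$. There are $m(A-2)\ge SA/6$ self-loops, so one of them has $n_{j^*}\le6T/(SA)\le D_0/2$. For this choice, $z$ remains unvisited for $T\ge\lfloor DSA/24\rfloor$ steps with probability at least $1/2$. ■
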